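# Communication Over Qubit Depolarizing Channels With Unreliable Entanglement Assistance: An Exact Boundary Arc, and the Capacity Region Within 1/24 Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code with unreliable entanglement assistance delivers a guaranteed rate in any case, and an excess rate when the entanglement arrives. Previous work showed that quantum superposition coding is optimal for entanglement-breaking channels. We consider the qubit depolarizing channel at every noise level $0<\varepsilon<1$. We show that single-letter superposition coding is exactly optimal when the guaranteed rate is sufficiently close to the unassisted capacity, and is within $1/24$ bit of optimal at every guaranteed rate. The exact result follows from an additivity theorem that holds with an arbitrary finite-dimensional partner channel. We also determine the capacity with limited reliable entanglement within $1/24$ bit, and show that the supremum of the gain per ebit is $2(1-\varepsilon)^2/(2-\varepsilon)$ bits. Exact optimality along the whole boundary remains open.

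## I. Introduction

Shared entanglement increases the rate of classical communication, but its distribution often fails. Without a back channel, the transmitter cannot tell whether the receiver holds his share. Pereg, Deppe, and Boche [1] introduced a model for this situation. Alice sends two messages, at rates $R$ and $R'$. Bob must always decode the first, and he must also decode the second if the entanglement has reached him. They proposed quantum superposition coding (SPC) and expressed the capacity region as a regularized formula.

Pereg [2] removed the regularization for entanglement-breaking channels. His converse replaces earlier channel outputs by classical measurement outcomes. His example is the qubit depolarizing channel, for which this argument requires a noise parameter $\varepsilon\geq 2/3$. It therefore excludes every depolarizing channel that can carry quantum information.

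The two corner points of the region are known for all $\varepsilon$. King [3] proved additivity of the minimum output entropy, which gives the unassisted capacity. The assisted capacity is single-letter for every channel [4], as is the minimum output entropy conditioned on a purification [5]. Additivity at the corners does not settle a tradeoff, however. In Shor's related problem of limited entanglement [6], the tradeoff is single-letter for Hadamard channels [7], yet it can be superadditive for a channel whose classical capacity is additive [8].

Recent work has advanced the analysis of the channel output. Beigi and Mehrabi [9] proved a quantum Mrs. Gerber's lemma for the qubit depolarizing channel. Adesso and Fang [10] proved additivity of the Holevo information for every channel with a qubit output. Bhalerao et al. [11] determined the quantum capacity at low noise. Our problem also requires a bound on the joint entropy of the output and the purification, for inputs of intermediate entropy.

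In this work, we derive such bounds for the qubit depolarizing channel at every noise level. They show that single-letter SPC is exactly optimal on an arc of the boundary that starts at the unassisted corner. They also show that it loses less than $1/24$ bit anywhere on the boundary. The second result extends to Pauli channels in which two of the four probabilities are equal. To our knowledge, no published converse identifies a curved part of this boundary for $\varepsilon<2/3$.

### Illustrative Picture

Following King [3], we remove the input qubits one at a time, measuring each in a basis where its outcome is uniform. A matrix inequality shows that the channel output can be compared with a noisy copy of that outcome. This gives the bound of $1/24$ bit.

For the exact result, we follow each measurement by a weak measurement of the purifying system. The observable is a truncated version of the one that attains the fidelity [12]. Ensembles built from the fidelity also appear in the work of Adesso and Fang [10]. In our setting the second measurement has a cost, since it consumes entanglement that could assist the remaining channel uses. The main part of the analysis shows that this cost is fully compensated near the unassisted corner.

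## II. Coding with Unreliable Assistance

### A. Notation, Information Measures, and Quantum Channels

All systems are finite-dimensional. We write $H$ for the von Neumann entropy, $I$ for the mutual information, $h$ for the binary entropy, and $\alpha*\beta=\alpha(1-\beta)+(1-\alpha)\beta$. Logarithms are in base 2, except in Section IV and Appendix A. For $M\geq0$, not necessarily normalized, let $\eta(M)=-\mathrm{Tr}\,M\log M$.

For $\gamma\in[-1,1]$ and $u\in[0,1]$, define $\xi$ and $g_u$ by
$$\xi(\gamma)=\log2-h\Big(\frac{1-\gamma}{2}\Big),\qquad g_u(\xi(\gamma))=\xi(u\gamma).$$
By the classical Mrs. Gerber's lemma [13], $g_u$ is concave and nondecreasing on $[0,\log 2]$. We also define
$$\varphi_u(\alpha)=h(\alpha)-h\Big(\frac{1-\sqrt{1-4(1-u^2)\alpha(1-\alpha)}}{2}\Big).$$

The qubit depolarizing channel is $\mathcal N(\rho)=(1-\varepsilon)\rho+\varepsilon\,\mathbb 1/2$. We assume $0<\varepsilon<1$ and set
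$$t=1-\varepsilon,\qquad \beta=\frac\varepsilon2,\qquad s=\frac{t}{1-\beta},\qquad \kappa=(1-\beta)s^2=\frac{2(1-\varepsilon)^2}{2-\varepsilon}.$$
Its unassisted capacity is $C=\log 2-h(\beta)$ [3].

### B. Coding and Channel Capacity

**Definition 1** ([1]). A $(2^{nR},2^{nR'},n)$ code has a shared state on $T_AT_B$, an encoding channel from $T_A$ to $A^n$ for each message pair $(m,m')$, and two measurements. One acts on $B^nT_B$ and estimates $(m,m')$. The other acts on $B^n$ and estimates $m$.

A rate pair is achievable if both error probabilities can be made to vanish as $n\to\infty$. The capacity region $\mathcal C_{\mathrm{EA}*}(\mathcal N)$ is the closure of the set of achievable pairs. It is described by the largest total rate at a given guaranteed rate,
$$\Sigma(R)=\max\{R+R':(R,R')\in\mathcal C_{\mathrm{EA}*}(\mathcal N)\},\qquad 0\leq R\leq C .$$

## III. Results

For $\alpha\in[0,\frac12]$, define
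$$R_\alpha=\log2-h(\alpha*\beta),\qquad \phi(\alpha)=(1-\beta)\varphi_s(\alpha),\qquad \bar\phi(\alpha)=(1-\beta)g_s(h(\alpha)).$$
As $\alpha$ increases, $R_\alpha$ decreases from $C$ to $0$.

Suppose that the input $A$ and a reference $G$ are in the state $\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle$. Diagonalizing the output in its two parity sectors gives
$$H(B)=h(\alpha*\beta),\qquad H(B|G)=h(\beta)-\phi(\alpha).\tag{1}$$
Quantum SPC with this state and a uniformly random bit flip [1, 2] shows that
$$\Sigma(R_\alpha)\geq C+\phi(\alpha).\tag{2}$$

### A. Capacity Theorems

**Theorem 1.** For every $\varepsilon\in(0,1)$, there exists $\alpha_0>0$ such that the qubit depolarizing channel satisfies
$$\Sigma(R_\alpha)=C+\phi(\alpha)\qquad\text{for all }\alpha\in[0,\alpha_0].$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ and every $\alpha\in[0,\frac12]$,
$$C+\phi(\alpha)\leq\Sigma(R_\alpha)\leq C+\bar\phi(\alpha),\qquad\text{and}\qquad \bar\phi(\alpha)-\phi(\alpha)<\tfrac1{24}.$$

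The proofs are given in Sections IV E and IV C, respectively.

**Remark 1.** The number $\alpha_0$ depends only on $\varepsilon$. The value that our proof provides is very small, and we have not optimized it. Both converses allow arbitrary entanglement across the channel uses.

### B. Additivity

For a channel $\mathcal M_{A\to B}$ and $\theta\geq0$, let
$$F_\theta(\mathcal M)=\min_{\psi_{AG}\text{ pure}}\big[\theta H(B)+H(B|G)\big].$$
By (1) and unitary covariance, $F_\theta(\mathcal N)=\min_\alpha f_\theta(\alpha)$, where
$$f_\theta(\alpha)=\theta h(\alpha*\beta)+h(\beta)-\phi(\alpha).$$

**Theorem 3.** For every $\varepsilon\in(0,1)$, there exists $\theta_0<\infty$ such that, for every $\theta\geq\theta_0$ and every finite-dimensional channel $\mathcal M$,
$$F_\theta(\mathcal N\otimes\mathcal M)=F_\theta(\mathcal N)+F_\theta(\mathcal M).$$

King's theorem for $\mathcal N$ is the limit $\theta\to\infty$. For finite $\theta$, the minimizing input of $\mathcal N$ is mixed. The proof is given in Section IV D.

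### C. Limited Entanglement and Pauli Channels

Let $C(E)$ be the classical capacity with $E$ reliable ebits per channel use.

**Theorem 4.** For every $\varepsilon\in(0,1)$ and $\alpha\in[0,\frac12]$, we have $C+\phi(\alpha)\leq C(h(\alpha))\leq C+\bar\phi(\alpha)$. Furthermore,
$$\sup_{E>0}\frac{C(E)-C}{E}=\lim_{E\to0}\frac{C(E)-C}{E}=\kappa .$$

Up to input and output unitaries, a qubit Pauli channel applies $\mathbb 1,\sigma_z,\sigma_x,\sigma_y$ with probabilities $p_0\geq p_1\geq p_2\geq p_3$. For such a channel, set $\beta=p_2+p_3$, $s_0=(p_0-p_1)/(1-\beta)$, and $s_1=(p_2-p_3)/\beta$, with $s_1=0$ if $\beta=0$.

**Theorem 5.** Suppose that two of the $p_i$ are equal and $\beta<\frac12$. Then the conclusions of Theorems 2 and 4 hold with
$$\phi=(1-\beta)\varphi_{s_0}+\beta\varphi_{s_1},\qquad \bar\phi=[(1-\beta)g_{s_0}+\beta g_{s_1}]\circ h,\qquad \kappa=(1-\beta)s_0^2+\beta s_1^2 .$$

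This includes the dephasing channel, the two-Pauli channel, and independent bit and phase flips of equal probability.

## IV. Analysis

In this section, all entropies and rates are measured in nats.

### A. Two Entropy Inequalities

For $M\geq 0$ and Hermitian $N$ with $M\pm uN\geq0$, define
$$\Xi_u(M,N)=\eta(M)-\tfrac12\sum_\pm\eta(M\pm uN)=\tfrac12\sum_\pm D(M\pm uN\|M),$$
where $D(\cdot\|\cdot)$ is the relative entropy. This function is jointly convex and homogeneous of degree one, hence subadditive. The next lemma is a form of Frenkel's integral formula [14] (see also [15]).

**Lemma 6.** Suppose that $aM\leq N\leq bM$. There is a measure $\pi$ on $[a,b]$, of mass $\mathrm{Tr}\,M$, such that
$$\Xi_u(M,N)=\int\xi(u\gamma)\,d\pi(\gamma)\qquad\text{whenever }[ua,ub]\subseteq[-1,1].$$
If a channel is applied to both $M$ and $N$, then $\int g\,d\pi$ does not increase for any continuous convex $g$.

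*Proof.* The function $y\mapsto\mathrm{Tr}(N-yM)_+$ is convex. It equals $\mathrm{Tr}N-y\,\mathrm{Tr}M$ for $y\leq a$ and vanishes for $y\geq b$. It therefore equals $\int(\gamma-y)_+\,d\pi$, where $\pi$ is its second derivative. It follows that $\mathrm{Tr}(M+yN)_-=\int(1+y\gamma)_-\,d\pi$ for all real $y$.

Frenkel's formula states that, for $P,Q\geq0$,
$$D(P\|Q)=\mathrm{Tr}(P-Q)+\int_{\mathbb R}\frac{\mathrm{Tr}\big((1-y)P+yQ\big)_-}{|y|(y-1)^2}\,dy .$$
Applying it to $(M\pm uN,M)$ and to the scalars $(1\pm u\gamma,1)$ proves the identity. A channel preserves the mass and the mean of $\pi$, and does not increase $\mathrm{Tr}(N-yM)_+$. This proves the second claim. ∎

The function $u^2\xi(\gamma)-\xi(u\gamma)$ is convex and nonnegative, since $\xi''(\gamma)=1/(1-\gamma^2)$. Suppose that $\mathrm{Tr}M=1$ and $-M\leq N\leq M$, and let primes denote the values after a channel. Lemma 6 and the concavity of $g_u$ give, for $u\in[0,1]$,
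$$\frac{\xi(u)}{\log2}\,\Xi_1\leq\Xi_u\leq g_u(\Xi_1)\leq u^2\,\Xi_1,\tag{3}$$
$$0\leq\Xi_u-\Xi_u'\leq u^2(\Xi_1-\Xi_1').\tag{4}$$

The second inequality uses log-determinants, which were also applied to the depolarizing channel in [16]. Let $\mathcal L(M)=\log\det(\mathbb 1+M)$. Integrating each eigenvalue gives
$$\eta(M)=\lim_{T\to\infty}\Big[\int_0^T\mathcal L(M/\lambda)\,d\lambda-(1+\log T)\,\mathrm{Tr}M\Big].\tag{5}$$

**Lemma 7.** Let $P=P_+\oplus P_-\geq0$. Let $Q\geq0$ be a $2\times2$ block matrix with diagonal blocks $Q_\pm$. Then
$$\Delta\equiv\eta(P+Q)-\tfrac12\sum_\pm\big[\eta(P_\pm)+\eta(P_\pm+2Q_\pm)\big]\geq0 .$$
If the blocks of $Q$ are $a_xa_{x'}^\dagger$ for $x,x'\in\{\pm\}$, and $\Gamma_\pm=2a_\pm^\dagger(\lambda+P_\pm)^{-1}a_\pm$, then
$$\Delta\leq\frac18\int_0^\infty\|\Gamma_+-\Gamma_-\|_2^2\,d\lambda .$$

*Proof.* Every $Q\geq 0$ has such a factorization. Sylvester's determinant identity gives
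$$\mathcal L\Big(\frac{P+Q}\lambda\Big)=\mathcal L\Big(\frac P\lambda\Big)+\mathcal L\Big(\frac{\Gamma_++\Gamma_-}2\Big),\qquad \mathcal L\Big(\frac{P_\pm+2Q_\pm}\lambda\Big)=\mathcal L\Big(\frac{P_\pm}\lambda\Big)+\mathcal L(\Gamma_\pm).$$
The trace terms in (5) cancel, so
$$\Delta=\int_0^\infty\Big[\mathcal L\Big(\frac{\Gamma_++\Gamma_-}2\Big)-\frac{\mathcal L(\Gamma_+)+\mathcal L(\Gamma_-)}2\Big]d\lambda .$$
On positive semidefinite matrices, the second derivative of $\mathcal L$ in a Hermitian direction $Z$ lies in $[-\|Z\|_2^2,0]$. Both bounds follow. ∎

### B. Removing One Channel Use

Let $\psi_{AA'G}$ be pure. The qubit $A$ enters $\mathcal N$. The system $A'$ enters an arbitrary channel $\mathcal M$, with output $B'$ and environment $E'$.

By covariance, we may take the Bloch vector of $A$ along the $z$ axis. Let $\mathcal P_i(\rho)=(1-\beta)\rho+\beta\sigma_i\rho\sigma_i$. The channel $\frac12(\mathcal P_x+\mathcal P_y)$ scales the Bloch vector by $(1-\beta,1-\beta,t)$. Following it by the dephasing channel with factors $(s,s,1)$ gives $\mathcal N$. Entropy is concave and does not decrease under dephasing. Hence, for some $i\in\{x,y\}$,
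$$H(BB')\geq H\big((\mathcal P_i\otimes\mathrm{id})(\rho_{AB'})\big).\tag{6}$$
Let $|\pm\rangle$ be the eigenbasis of this $\sigma_i$, and let $X$ be the outcome of measuring $A$ in it. Then $X$ is uniform.

For a side system $S$, put $\rho^\pm_S=\langle\pm|\rho_{AS}|\pm\rangle$. Let $\rho^{(u)}_{AS}$ be $\rho_{AS}$ with its off-diagonal blocks multiplied by $u$. Define
$$\chi_u(S)=\Xi_u(\rho_S,\ \rho_S^+-\rho_S^-),\qquad c_u(S)=\Xi_u\big(\rho^{(0)}_{AS},\ \rho_{AS}-\rho^{(0)}_{AS}\big).$$
Since $X$ is uniform and $\rho^{(-u)}$ is unitarily equivalent to $\rho^{(u)}$,
$$\chi_1(S)=I(X;S),\qquad H(\rho^{(u)}_{AS})=\log2+H(S|X)-c_u(S).\tag{7}$$
The global state is pure, also when conditioned on $X$. Therefore,
$$c_1(A')=\log2-I(X;G),\qquad c_1(A')-c_1(E')=I(X;B'|G).\tag{8}$$

Let $\ell(e)=\log2-g_t(\log2-e)$. This function is convex and strictly increasing, and $\ell(h(\alpha))=h(\alpha*\beta)$.

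**Lemma 8.** In this setting,
$$H(BB')\geq H(B'|X)+\log2-c_t(B')\geq H(B'|X)+\ell(I(X;G)),\tag{9}$$
$$H(BB'|G)\geq H(B'|GX)+h(\beta)-(1-\beta)\chi_s(G)+(1-\kappa)I(X;B'|G).\tag{10}$$

*Proof.* The first inequality in (9) follows from (6) and (7). The second follows from $c_t(B')\leq c_t(A')\leq g_t(c_1(A'))$ and (8).

For (10), write $\rho_{BS}=\beta\,\mathbb 1\otimes\rho_S+t\rho_{AS}$. Apply Lemma 7 with these two terms as $P$ and $Q$. Then $P_\pm=\beta\rho_S$ and
$$P_\pm+2Q_\pm=(1-\beta)\big[\rho_S\pm s(\rho_S^+-\rho_S^-)\big].$$
Thus,
$$H(B|S)\geq h(\beta)-(1-\beta)\chi_s(S).\tag{11}$$
Take $S=B'G$. By (4),
$$(1-\beta)\chi_s(B'G)\leq(1-\beta)\chi_s(G)+\kappa I(X;B'|G).$$
Substituting these bounds in $H(BB'|G)=H(B|B'G)+H(B'|GX)+I(X;B'|G)$ proves (10). ∎

### C. Outer Bound Proof

**Lemma 9.** For every pure input $\psi_{A^nG}$ to $\mathcal N^{\otimes n}$, with $e=H(G)/n$,
$$H(B^n)\geq n\,\ell(e),\qquad H(B^n|G)\geq n\big[h(\beta)-(1-\beta)g_s(e)\big].$$

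The first inequality is the quantum Mrs. Gerber's lemma of [9].

*Proof.* We use induction on $n$, applying Lemma 8 with $\mathcal M=\mathcal N^{\otimes(n-1)}$. In (10), drop the last term and use $\chi_s(G)\leq g_s(I(X;G))$. Given $X$, the state of $A'G$ is pure, so the induction hypothesis bounds $H(B'|X)$ and $H(B'|GX)$. Both claims now follow from $H(G)=I(X;G)+H(G|X)$ and Jensen's inequality. ∎

*Proof of Theorem 2.* Consider a sequence of codes with vanishing errors, and let $K,K'$ be the uniform messages. Fano's inequality and data processing give [1, 2]
$$nR\leq I(K;B^n)+o(n),\qquad n(R+R')\leq I(KK'T_B;B^n)+o(n).$$
For each value of $K$, let $G$ purify the state of $A^n$. Then $K'T_B$ can be obtained from $G$ by a channel, so
$$nR\leq n\log2-H(B^n|K)+o(n),\qquad n(R+R')\leq n\log2-H(B^n|GK)+o(n).\tag{12}$$
Apply Lemma 9 for each value of $K$, and then Jensen's inequality. With $e$ a limit point of $H(G|K)/n$, we obtain
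$$R\leq\log2-\ell(e),\qquad R+R'\leq C+(1-\beta)g_s(e).$$
For $R=R_\alpha$, the first inequality implies $e\leq h(\alpha)$. The second then gives the upper bound. The lower bound is (2), and the gap is bounded in Appendix B. ∎

*Proof of Theorem 4.* By Shor's theorem [6], $C(E)$ is the supremum of $\frac1n[H(B^n)-H(B^n|GK)]$ over $n$ and over ensembles of pure states on $A^nG$, with label $K$, that satisfy $H(G|K)\leq nE$. The ensemble used for (2) gives the lower bound. Lemma 9 gives the upper bound. Since $g_s(e)\leq s^2e$, it also gives $C(E)\leq C+\kappa E$. Finally, $\varphi_s(\alpha)/h(\alpha)\to s^2$ as $\alpha\to0$. ∎

*Proof of Theorem 5.* Equation (1) holds by the same diagonalization. The two inductions in Lemma 9 are independent of each other. It thus suffices to find, for each of (9) and (10), some basis with a uniform outcome in which it holds.

For (9), take $t=1-2\beta$ and use King's decomposition [3]. It states that, for any given qubit state, the channel is a convex combination of maps
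$$\rho\mapsto U\big[(1-\beta)\rho+\beta\sigma\rho\sigma\big]U^\dagger,$$
where each $U$ is unitary and each $\sigma$ is a $\pm1$-valued spin observable with mean zero in that state. Concavity then gives (6) for one of these observables.

For (10), observe that if $p_0=p_1$ or $p_2=p_3$, an input rotation about the $z$ axis amounts to an output rotation. If $p_1=p_2$, the same holds for the $y$ axis. We may thus assume that $\sigma_x$ has mean zero, and use its eigenbasis. Apply Lemma 7 to
$$P=p_2(\rho+\sigma_x\rho\sigma_x)+p_3(\sigma_y\rho\sigma_y+\sigma_z\rho\sigma_z),\qquad Q=(p_0-p_2)\rho+(p_1-p_3)\sigma_z\rho\sigma_z,$$
where $\rho=\rho_{AS}$. The matrix $P$ is block diagonal, and
$$P_\pm=2p_2\rho_S^\pm+2p_3\rho_S^\mp,\qquad P_\pm+2Q_\pm=2p_0\rho_S^\pm+2p_1\rho_S^\mp.$$
This proves (11) with $(1-\beta)\chi_{s_0}+\beta\chi_{s_1}$ in place of $(1-\beta)\chi_s$. The remaining steps apply to each of the two terms. ∎

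### D. Additivity Proof

We return to the depolarizing channel and record two properties of $\phi$.

First, (1) and duality show that $\phi(\alpha)-h(\beta)$ is the entropy of $B$ conditioned on the environment, for the input $\mathrm{diag}(1-\alpha,\alpha)$. Thus $\phi$ is concave and symmetric about $\frac12$, hence nondecreasing on $[0,\frac12]$.

Second, the explicit formula gives
$$\phi(\alpha)=q_1(\alpha)\,\alpha\log\frac1\alpha+q_2(\alpha),\tag{13}$$
where $q_1,q_2$ are analytic at $0$, with $q_1(0)=\kappa$ and $q_2(0)=0$. In particular, $\phi'(\alpha)\to\infty$ as $\alpha\to0$.

Product inputs give the inequality "$\leq$" in Theorem 3. For the other direction, take any state in the setting of Section IV B. Write $I(X;G)=h(a)$ with $a\in[0,\frac12]$.

**Step 1: Reduction to small $a$.** Suppose that $\theta[h(a*\beta)-h(\beta)]\geq h(a)$. By (3), $(1-\beta)\chi_s(G)\leq h(a)$. Lemma 8 then gives
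$$\theta H(BB')+H(BB'|G)\geq F_\theta(\mathcal M)+f_\theta(0),$$
which suffices.

Otherwise, $a>0$. By concavity, $h(a*\beta)-h(\beta)\geq2Ca$. Hence $2C\theta a<h(a)\leq a(1-\log a)$, and we may assume from now on that
$$a<\exp(1-2C\theta).\tag{14}$$

**Step 2: A weak measurement of the purification.** Set
$$\delta=\varepsilon^2/10,\qquad\tau=1-\delta,\qquad r=1-2\delta .$$
Both $t$ and $r$ are smaller than $\tau$.

Let $V_\pm$ be the coefficient matrices of the vectors $\langle\pm|\psi\rangle$, with rows indexed by $A'$ and columns by $G$. The blocks of $\rho_{AA'}$ are $V_xV_{x'}^\dagger$. The matrices $\varrho_\pm=V_\pm^\dagger V_\pm$ are the transposes of $\rho_G^\pm$, and each has trace $\frac12$. Let $D$ attain the minimum in
$$1-2\hat\alpha\equiv\min_{\tau\mathbb 1\leq D\leq\tau^{-1}\mathbb 1}\ \mathrm{Tr}\big(\varrho_+D+\varrho_-D^{-1}\big).\tag{15}$$
Then $0\leq\hat\alpha\leq\frac12$. Using $\mathbb 1-D^{-1}\leq D-\mathbb 1$ and Pinsker's inequality,
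$$2\hat\alpha\leq\mathrm{Tr}\big[(\varrho_+-\varrho_-)(\mathbb 1-D)\big]\leq\|\varrho_+-\varrho_-\|_1\leq\sqrt{2h(a)} .$$
Since $h(a)\leq2\sqrt a$, (14) implies
$$\hat\alpha\leq\exp\big((1-2C\theta)/4\big).\tag{16}$$

For $x,y\in\{\pm1\}$, put $M_x=V_xV_x^\dagger$ and $N_x=V_xD^xV_x^\dagger$. Then $\tau M_x\leq N_x\leq\tau^{-1}M_x$. The four positive matrices
$$\tfrac12(M_x+y\,tN_x)$$
form an ensemble on $A'$ with labels $(X,Y)$. It refines the ensemble with label $X$.

For $S\in\{A',B',E'\}$, let a superscript $S$ denote the image under the channel from $A'$ to $S$. For $u\in[0,\tau]$, define
$$j_u(S)=\sum_x\Xi_u(M_x^S,N_x^S).$$
In particular, $j_t(S)=\log2-H(Y|SX)$.

We have $\rho^{(u)}_{AA'}=P+Q$, where $P_x=M_x-uN_x$ and $Q$ has the factors $a_x=\sqrt u\,V_xD^{x/2}$. Moreover, $P_x+2Q_x=M_x+uN_x$. A channel on $A'$ preserves this decomposition. Lemma 7 therefore gives
$$j_u(S)-c_u(S)=\Delta\geq0.\tag{17}$$
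Combining (9) with (17) for $u=t$ yields
$$H(BB')\geq H(B'|X)+H(Y|B'X)=H(B'|XY)+H(Y|X).\tag{18}$$

**Step 3: The cost of the second measurement.** Conditioned on $X$, purity gives $H(B'|GX)=H(E'|X)-H(A'|X)$. Hence
$$H(B'|GX)=H(E'|XY)-H(A'|XY)-\big[j_t(A')-j_t(E')\big].\tag{19}$$

We claim that $(1-\kappa)\xi(r\gamma)-\xi(t\gamma)$ is convex on $[\tau,\tau^{-1}]$. Its second derivative is nonnegative if and only if
$$r^{-2}\leq(1-\kappa)t^{-2}+\kappa\gamma^2.$$
The left side is at most $1+6\delta$. Since $1-\kappa\geq\varepsilon$ and $t^{-2}-1\geq2\varepsilon$, the right side is at least $2\varepsilon^2+\tau^2\geq1+18\delta$. This proves the claim.

Using Lemma 6, then (17), and then (4) and (8), we obtain
$$\begin{aligned}
j_t(A')-j_t(E')&\leq(1-\kappa)\big[j_r(A')-j_r(E')\big]\\
&\leq(1-\kappa)\big[c_r(A')-c_r(E')\big]+j_r(A')-c_r(A')\\
&\leq(1-\kappa)I(X;B'|G)+j_r(A')-c_r(A').
\end{aligned}$$
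The mutual information cancels the last term of (10). Together with (19), this gives
$$H(BB'|G)\geq H(E'|XY)-H(A'|XY)+h(\beta)-(1-\beta)\chi_s(G)-\big[j_r(A')-c_r(A')\big].\tag{20}$$

**Step 4: The remaining terms.** The last two terms of (20) no longer involve $\mathcal M$. They are controlled by the following lemma, which is proved in Appendix A.

**Lemma 10.** There is a constant $\Lambda$, depending only on $\varepsilon$, with the following property. For $D$ as in (15), there exist $w,v\geq0$ with $\delta w/2+v/4\leq\hat\alpha$ such that

(a) $H(Y|X)\geq h(\hat\alpha*\beta)-\Lambda w^2$;

(b) $(1-\beta)\chi_s(G)\leq\phi(\hat\alpha-\delta w/2-v/4)+\Lambda(w+v)$;

(c) $j_r(A')-c_r(A')\leq\Lambda(w+v)$.

Purifying each member of the ensemble shows that
$$\theta H(B'|XY)+H(E'|XY)-H(A'|XY)\geq F_\theta(\mathcal M).$$
By (18), (20), Lemma 10, and the concavity of $\phi$,
$$\theta H(BB')+H(BB'|G)\geq F_\theta(\mathcal M)+f_\theta(\hat\alpha)+\phi'(\hat\alpha)\Big(\frac{\delta w}2+\frac v4\Big)-2\Lambda(w+v)-\Lambda\theta w^2 .$$
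If $\hat\alpha=0$, then $w=v=0$ and the last three terms are absent.

Otherwise, we use (16), the bound $w\leq2\hat\alpha/\delta$, and the divergence of $\phi'$ at $0$. They provide $\theta_0$, depending only on $\varepsilon$, such that $\theta\geq\theta_0$ implies
$$\theta w\leq1\qquad\text{and}\qquad\phi'(\hat\alpha)\geq6\Lambda/\delta.$$
The last three terms then have a nonnegative sum. Since $f_\theta(\hat\alpha)\geq F_\theta(\mathcal N)$, Theorem 3 follows. ∎

### E. Capacity Proof

For $\theta\geq\theta_0$, Theorem 3 gives $F_\theta(\mathcal N^{\otimes n})=nF_\theta(\mathcal N)$. By (12), every achievable pair satisfies
$$\theta R+(R+R')\leq(\theta+1)\log2-\min_\alpha f_\theta(\alpha).\tag{21}$$
It remains to show that every small $\alpha>0$ is a minimizer for some $\theta\geq\theta_0$.

Let $\vartheta(\alpha)=\phi'(\alpha)\big/\frac{d}{d\alpha}h(\alpha*\beta)$. The denominator is smooth and positive near $0$. By (13), $\phi'\sim\kappa\log(1/\alpha)$ and $\phi''\sim-\kappa/\alpha$. Hence $\vartheta$ is strictly decreasing on some interval $(0,\alpha_1]$ with $\alpha_1<\frac12$, and tends to infinity at $0$.

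A minimizer $\alpha'$ of $f_\theta$ is positive, since $\phi'(0^+)=\infty$. It also satisfies $2C\theta\alpha'\leq\phi(\alpha')\leq\log2$, since $f_\theta(\alpha')\leq f_\theta(0)$. For large $\theta$, it is therefore the unique solution of $\vartheta(\alpha')=\theta$ in $(0,\alpha_1]$.

Thus every sufficiently small $\alpha>0$ minimizes $f_\theta$ for $\theta=\vartheta(\alpha)\geq\theta_0$. Setting $R=R_\alpha$ in (21) gives $R+R'\leq C+\phi(\alpha)$, which matches (2). The case $\alpha=0$ follows from Theorem 2. This proves Theorem 1. ∎

## V. Example

Take $\varepsilon=0.2$. This channel has positive quantum capacity, so it is not entanglement breaking. Its unassisted and assisted capacities are $C\approx0.531$ and $C_{\mathrm{EA}}\approx1.152$. The table lists excess rates $R'$, rounded to three decimals, for $\alpha=0.01$, $0.11$, and $0.3$.

| Guaranteed rate $R$ | Time division | Quantum SPC | Upper bound (Theorem 2) | $C_{\mathrm{EA}}-R$ |
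|---|---|---|---|---|
| 0.506 | 0.054 | 0.078 | 0.082 | 0.646 |
| 0.303 | 0.495 | 0.546 | 0.572 | 0.850 |
| 0.075 | 0.989 | 1.006 | 1.027 | 1.077 |

For any $\varepsilon\in(0,1)$, Theorem 1 and (13) determine the return on a small sacrifice of guaranteed rate. At $R=C-d$, the largest excess rate is
$$R'=\frac{2(1-\varepsilon)}{(2-\varepsilon)\log\frac{2-\varepsilon}{\varepsilon}}\;d\log\frac1d+O(d)\qquad\text{as }d\to0 .$$
Time division obtains only $O(d)$.

## VI. Summary and Discussion

We have considered the qubit depolarizing channel with unreliable entanglement assistance, without assuming that the channel breaks entanglement. For every $\varepsilon\in(0,1)$, single-letter quantum SPC is exactly optimal when the guaranteed rate is sufficiently close to $C$. At any other guaranteed rate, no code improves its excess rate by $1/24$ bit or more.

### A. Single Letterization

The converse in [2] takes its classical auxiliary variable from the channel, which measures its input. Here, the auxiliary variables $X$ and $Y$ are built from the input state and its purification. This is why Theorem 3 permits an arbitrary partner channel.

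### B. The Rest of the Boundary

We have not proved that SPC is exactly optimal for every $\alpha$. The proof of Theorem 3 uses the large slope of $\phi$ near $0$ to absorb the errors in Lemma 10, and that slope vanishes at $\alpha=\frac12$. The exact limited-entanglement curve also remains open. In both problems, Theorems 2 and 4 bound any possible gain from regularization by $1/24$ bit.

## Appendix A: Proof of Lemma 10

### 1. Optimality conditions

The problem (15) is convex and strictly feasible. The gradient of its objective is $\varrho_+-D^{-1}\varrho_-D^{-1}$. Put $\omega_\pm=D^{\pm1/2}\varrho_\pm D^{\pm1/2}$. Conjugating the Karush–Kuhn–Tucker condition by $D^{1/2}$ gives matrices $\mu_\pm\geq0$ with
$$\omega\equiv\omega_++\mu_+=\omega_-+\mu_-,\qquad D^{\mp1}\mu_\pm=\tau\mu_\pm .$$
Let $w=\mathrm{Tr}(\mu_++\mu_-)$. Then
$$D^{\mp1/2}\omega D^{\mp1/2}=\varrho_\pm+\tau\mu_\pm,\qquad 2\,\mathrm{Tr}\,\omega=1-2\hat\alpha+w.\tag{A1}$$

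Set $U=\frac12(D^{-1}+D)$, $W=\frac12(D^{-1}-D)$, and $Z=\omega^{1/2}W\omega^{1/2}$. For a matrix $O$ that is positive definite on the support of $\omega$, with eigenvalues $o_i$, define
$$\mathcal J(O)=\max_{L=L^\dagger}\big[2\,\mathrm{Tr}ZL-\mathrm{Tr}\,OL^2\big]=\sum_{i,j}\frac{2|Z_{ij}|^2}{o_i+o_j}.$$
Here, the matrices are restricted to that support, and $Z$ is written in the eigenbasis of $O$.

Let $\{e_k\}$ be an eigenbasis of the maximizer for $O=\omega$, and let $\zeta_k=\omega^{1/2}e_k$. Write the Gram matrix of the two vectors $D^{-1/2}\zeta_k$ and $D^{1/2}\zeta_k$ as
$$\frac{\nu_k}2\begin{pmatrix}1+b_k&z_k\\z_k&1-b_k\end{pmatrix}.$$
That is, $\nu_k=2\langle\zeta_k,U\zeta_k\rangle$, $\nu_kb_k=2\langle e_k,Ze_k\rangle$, and $\nu_kz_k=2\langle e_k,\omega e_k\rangle$. We have $z_k\geq\tau\geq\frac12$ and $b_k^2+z_k^2\leq1$.

Define $v=\sum_k\nu_kb_k^2$. Maximizing over each eigenvalue of $L$ separately gives
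$$\mathcal J(\omega)\leq\sum_k\frac{\nu_kb_k^2}{2z_k}\leq v.\tag{A2}$$

The smaller eigenvalue of the $k$th Gram matrix, after normalization, is
$$\alpha_k=\tfrac12\Big(1-\sqrt{b_k^2+z_k^2}\Big)\leq\frac{1-z_k}2-\frac{b_k^2}4 .$$
By (A1), $\sum_k\nu_k=1+\tau w$ and $\sum_k\nu_kz_k=1-2\hat\alpha+w$. Therefore,
$$0\leq\sum_k\nu_k\alpha_k\leq\hat\alpha-\frac{\delta w}2-\frac v4.\tag{A3}$$
This proves the constraint on $w$ and $v$.

### 2. Proof of (a)

We have $H(Y|X)=\log2-\frac12\sum_\pm\xi(2t\,\mathrm{Tr}\,\omega_\pm)$. The two arguments have mean $t(1-2\hat\alpha)$ and differ from it by at most $w$. They lie in $[0,t/\tau]$, where $\xi''\leq(1-t^2/\tau^2)^{-1}$. Since $\log2-\xi(t(1-2\hat\alpha))=h(\hat\alpha*\beta)$, Taylor's theorem proves (a).

### 3. Proof of (b)

Write $\chi_u[P_+,P_-]=\Xi_u(P_++P_-,P_+-P_-)$, so that $\chi_s(G)=\chi_s[\varrho_+,\varrho_-]$.

First, suppose that $P_\pm$ are the rank-one matrices of two vectors with Gram matrix $\frac12\left(\begin{smallmatrix}1+b&z\\z&1-b\end{smallmatrix}\right)$. Let $\alpha$ be its smaller eigenvalue. The matrices $(1\pm u)P_++(1\mp u)P_-$ have traces $1\pm ub$. For both, the product of the two eigenvalues is $d=(1-u^2)\alpha(1-\alpha)$.

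By (5), at fixed $d$, the second derivative of $\eta$ with respect to the trace $y$ is
$$-\int_0^\infty\frac{\lambda^2\,d\lambda}{(\lambda^2+y\lambda+d)^2}\geq-\frac1y .$$
Thus $\eta+y\log y$ is convex in $y$. It follows that
$$\chi_u[P_+,P_-]\leq\varphi_u(\alpha)+\xi(ub),\qquad\text{with equality if }b=0.\tag{A4}$$

By (A1), the pair $\varrho_\pm+\tau\mu_\pm$ is the sum of the rank-one pairs given by $D^{\mp1/2}\zeta_k$. We use subadditivity, (A4), and $\xi(b)\leq b^2$, followed by Jensen's inequality and (A3):
$$(1-\beta)\chi_s[\varrho_++\tau\mu_+,\varrho_-+\tau\mu_-]\leq\sum_k\nu_k\phi(\alpha_k)+v\leq(1+\tau w)\,\phi\Big(\hat\alpha-\frac{\delta w}2-\frac v4\Big)+v .$$

It remains to remove $\tau\mu_\pm$. For $y\in(0,1]$, let $M$ and $N$ be the sum and difference of $\varrho_\pm+y\tau\mu_\pm$. Then
$$\frac{d}{dy}\Xi_s(M,N)=\tfrac12\sum_\pm\mathrm{Tr}\Big[(\dot M\pm s\dot N)\big(\log(M\pm sN)-\log M\big)\Big]\geq\tau w\log(1-s).$$
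Here we used $\dot M\pm s\dot N\geq0$, $M\pm sN\geq(1-s)M$, and the operator monotonicity of the logarithm. Removing $\tau\mu_\pm$ therefore increases $\chi_s$ by at most $w\log\frac1{1-s}$. Since $\phi\leq\log2$, this proves (b).

### 4. Proof of (c)

For $\rho\geq0$ and $T>0$, define
$$\Psi_\lambda(\rho,T)=T^{-1/2}\,k_\lambda(T^{1/2}\rho\,T^{1/2})\,T^{-1/2},\qquad k_\lambda(x)=\frac x{\lambda+x}.$$
Whenever $V^\dagger V=\rho$, this equals $V^\dagger(\lambda+VTV^\dagger)^{-1}V$.

For $y\in[-1,1]$, let $T_y=U+yW-r\mathbb 1$. Then $\delta\mathbb 1\leq T_y\leq\mathbb 1$ and $T_{\pm1}=D^{\mp1}-r\mathbb 1$. In the decomposition used for (17), with $u=r$ and $S=A'$, we have $\Gamma_\pm=2r\Psi_\lambda(\omega_\pm,T_{\pm1})$. By Lemma 7,
$$j_r(A')-c_r(A')\leq\frac12\int_0^\infty\big\|\Psi_\lambda(\omega_+,T_1)-\Psi_\lambda(\omega_-,T_{-1})\big\|_2^2\,d\lambda.\tag{A5}$$
We estimate the changes in the two arguments separately.

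For scalars $x,y\geq0$, not both zero, the inequality $(\lambda+x)(\lambda+y)\geq\lambda(\lambda+x+y)$ gives
$$\int_0^\infty\big(k_\lambda(x)-k_\lambda(y)\big)^2d\lambda\leq\frac{(x-y)^2}{x+y}\leq2(\sqrt x-\sqrt y)^2 .$$
For matrices $P,Q\geq0$, expanding in their two eigenbases then gives
$$\int_0^\infty\|k_\lambda(P)-k_\lambda(Q)\|_2^2\,d\lambda\leq2\|\sqrt P-\sqrt Q\|_2^2\leq2\|P-Q\|_1,$$
where the last step is the Powers–Størmer inequality [17]. Hence
$$\int_0^\infty\big\|\Psi_\lambda(\omega_\pm,T_{\pm1})-\Psi_\lambda(\omega,T_{\pm1})\big\|_2^2\,d\lambda\leq2\delta^{-2}\,\mathrm{Tr}\,\mu_\pm.\tag{A6}$$

Next, let $O=\omega^{1/2}T_y\,\omega^{1/2}$, so that $O\geq\delta\omega$. Then
$$\partial_y\Psi_\lambda(\omega,T_y)=-\omega^{1/2}(\lambda+O)^{-1}Z(\lambda+O)^{-1}\omega^{1/2}.$$
Using $\omega\leq O/\delta$ and $(\lambda+o_i)(\lambda+o_j)\geq o_io_j+\lambda(o_i+o_j)$,
$$\int_0^\infty\|\partial_y\Psi_\lambda\|_2^2\,d\lambda\leq\frac1{\delta^2}\sum_{i,j}|Z_{ij}|^2\int_0^\infty\frac{o_io_j\,d\lambda}{(\lambda+o_i)^2(\lambda+o_j)^2}\leq\frac{\mathcal J(O)}{2\delta^2}.$$
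The variational definition and (A2) give $\mathcal J(O)\leq\mathcal J(\omega)/\delta\leq v/\delta$. Integrating over $y\in[-1,1]$ and applying the Cauchy–Schwarz inequality,
$$\int_0^\infty\big\|\Psi_\lambda(\omega,T_1)-\Psi_\lambda(\omega,T_{-1})\big\|_2^2\,d\lambda\leq2\delta^{-3}v.\tag{A7}$$

The difference in (A5) is a sum of the three differences in (A6) and (A7). Thus $j_r(A')-c_r(A')\leq3\delta^{-3}(w+v)$, which proves (c). ∎

## Appendix B: The Gap Between the Bounds

We work in bits. It suffices to show that $g_u(h(\alpha))-\varphi_u(\alpha)<\frac1{24}$ for all $u\in[0,1]$.

By (A4) with $b=0$, $\varphi_u(\alpha)$ is the value of $\Xi_u$ for a pair with $\Xi_1=h(\alpha)$. Hence (3) gives $\varphi_u(\alpha)\geq\xi(u)h(\alpha)$. Writing $h(\alpha)=\xi(\gamma)$, the gap is at most $\xi(u\gamma)-\xi(u)\xi(\gamma)$.

The power series of $\xi$ shows that $\xi(x)=\mathbb E\,x^{2J}$, where $\Pr(J=j)=[2j(2j-1)\ln2]^{-1}$ for $j\geq1$. Our bound is thus the covariance of $u^{2J}$ and $\gamma^{2J}$. By the Cauchy–Schwarz inequality, it is at most the maximum over $x\in[0,1]$ of
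$$\mathcal V=\xi(x^2)-\xi(x)^2 .$$

As a function of $y=\xi(x)$, the quantity $\xi(x^2)$ has derivative $2x\,\mathrm{artanh}(x^2)/\mathrm{artanh}(x)$. This derivative is increasing. Indeed, for $x=\tanh z$, the function $\mathrm{artanh}(x^2)=\frac12\ln\cosh2z$ is convex in $z$ and vanishes at $0$.

Hence $\mathcal V+y^2$ is convex in $y$. On an interval $[y_0,y_1]$, the function $\mathcal V$ therefore exceeds its larger endpoint value by at most $(y_1-y_0)^2/4$. Direct evaluation gives the following table, with $y$ rounded to four decimals and $\mathcal V$ rounded up.

| $x$ | 0 | 0.50 | 0.68 | 0.76 | 0.82 | 0.86 | 0.90 | 0.94 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| $y$ | 0 | 0.1887 | 0.3657 | 0.4706 | 0.5635 | 0.6341 | 0.7136 | 0.8056 | 1 |
| $\mathcal V$ | 0 | 0.0100 | 0.0266 | 0.0348 | 0.0392 | 0.0400 | 0.0379 | 0.0308 | 0 |

On each of the eight intervals, the resulting bound is below $0.0416<\frac1{24}$. ∎
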